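# NONPARAMETRIC SEPARATION OF BOUNDED SUMMANDS IN GENERIC MULTITYPE RANDOM SUM MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A recorded total often pools several kinds of events. An insurer's daily payment adds up claims from different lines of business, and the load on a communication link adds up packets from different sources. With $r$ types of events, the total is

$$S=\sum_{j=1}^{r}\sum_{i=1}^{N_j}X_{ji},\tag{1.1}$$

where the $X_{ji}$ are independent, $X_{ji}$ has distribution $\mu_j$, and $N=(N_1,\ldots,N_r)$ is independent of the $X_{ji}$; see, e.g., Ambagaspitiya (1998). We call the joint distribution of $N$ the event distribution and $\mu_1,\ldots,\mu_r$ the compounding distributions. Model (1.1) also describes an ordinary random sum whose summands depend on one another, and on their number, through hidden labels taking $r$ values.

Most work on inference from totals takes $r=1$ and specifies the event distribution. Buchmann and Grübel (2003) treated Poisson counts, while Bøgsted and Pitts (2010) and Belomestny *et al.* (2024) treated general known counts. Bakouch and Severini (2009) asked what can be learned when both distributions are unknown. Their two methods require either known variance functions or a parametric event distribution. The closest identification result we know is due to Klonecki (1970), for one type of bounded integer-valued summand and a mixed Poisson count whose mixing distribution has an entire characteristic function. Work on heterogeneous or dependent summands typically uses the individual summands (Vandermeulen and Scott, 2019; Blier-Wong, 2026), or estimates only the distribution of the total (De *et al.*, 2018).

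Suppose that the data are independent copies $Y_1,\ldots,Y_n$ of the scalar $S$. We show that these data can determine the number of types, the compounding distributions and the event distribution, with no parametric model for any of them. Three assumptions are used:

1. The summands lie in a known interval $[1,M]$, and each type is non-degenerate and can exceed $M/2$.
2. The compounding distributions are in general position.
3. The partial derivatives of the generating function of $N$ are linearly independent over the algebraic functions.

The last two hold almost surely for randomly perturbed atomless compounding distributions and for random event distributions of full support. They require no smoothness, no moments of $N$ and no independence among the counts. They exclude integer-valued summands and, for $r\ge2$, independent Poisson counts; in both cases identification fails. For $r\ge 2$ they also exclude some other counts, including bounded ones.

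Under these assumptions, $r$ is the smallest number of types that can produce the distribution of $S$. The model is unique among $r$-type models on $[1,M]$ up to an invertible linear recombination of the types. A minimum distance estimator finds $r$ and, up to this recombination, estimates every event probability and every moment of the compounding distributions at the rate $n^{-1/2}$. This is the rate given by direct observation of the counts and summands. If the counts are also known to be independent, none is Poisson and $\Pr(S=0)>0$, only the labels of the types remain undetermined.

The proofs rest on the fact that power series relations among compactly supported measures on $[1,\infty)$ come from polynomial relations. We prove a quantitative version by counting auxiliary polynomials, a method borrowed from algebraization theorems such as those of Andreotti (1963) and Bost (2001).

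Section 2 establishes this fact. Section 3 treats identification and shows that the assumptions are typical. Section 4 treats estimation.

## 2. SOME PROPERTIES OF RANDOM SUMS AND THEIR TRANSFORMS

The transform of a measure $\nu$ is $\int e^{zt}\,d\nu(t)$. Let $\varphi=(\varphi_1,\ldots,\varphi_r)$ be the transforms of $\mu=(\mu_1,\ldots,\mu_r)$, and let $R(x)=\sum_k\Pr(N=k)x^k$. We call $(R,\mu)$ a model with $r$ types, and write $G$ for the distribution of $S$. Then

$$E\,e^{zS}=R(\varphi(z)),\qquad \operatorname{Re}z\le0.$$

For vectors, $|\cdot|$ is the maximum norm. The letter $C$ denotes constants that may change from line to line.

For a formal power series $U=\sum u_kx^k$, let $U^{[K]}$ be the sum of its terms of total degree at most $K$. Put $U(\mu)=\sum u_k\mu^{*k}$, where $\mu^{*k}=\mu_1^{*k_1}*\cdots*\mu_r^{*k_r}$. The $\mu_j$ will be supported in $[1,M]$, so this sum is finite on each bounded interval.

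Let $\mathcal B$ be the ring of entire functions of exponential type that are bounded on the imaginary axis. A nonzero $f\in\mathcal B$ is the transform of a compactly supported Schwartz distribution. Write $[a(f),b(f)]$ for the convex hull of its support, and put $H_f(z)=\max\{a(f)\operatorname{Re}z,\ b(f)\operatorname{Re}z\}$. We use four known facts. For the first two, see Hörmander (1983, chapter 16).

**(P1)** We have $|f(z)|\le e^{H_f(z)}\sup_{\omega}|f(i\omega)|$, and $\log|f(i\omega)|/(1+\omega^2)$ is integrable on the real line.

**(P2)** As $t\to\infty$, $t^{-1}\log|f(tz)|\to H_f(z)$ in $L^1_{\rm loc}(\mathbb C)$. In particular, $a(fg)=a(f)+a(g)$ and $b(fg)=b(f)+b(g)$.

**(P3)** (Phragmén–Lindelöf.) Let $g$ be holomorphic and $O(e^{K\operatorname{Re}z})$ on $\operatorname{Re}z\le-s_0$. If $|g|\le c$ on the boundary line, then $|g(z)|\le ce^{K(s_0+\operatorname{Re}z)}$ on the half-plane.

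**(P4)** (Beurling and Malliavin, 1962.) Let $W\ge0$ be Lipschitz with $\int W(\omega)(1+\omega^2)^{-1}d\omega<\infty$, and let $\sigma>0$. There is a nonzero integrable function on $[0,\sigma]$ whose transform $m$ satisfies $(1+|\omega|)|m(i\omega)|\le e^{-W(\omega)}$.

The form (P4) follows from theorem 5 of Bourgain and Dyatlov (2018), applied to a smoothed majorant of $W+\log(1+|\omega|)$.

For nonzero $f\in\mathcal B$, define

$$w_f(\omega)=\sup\{t>0:\ |f(is)|\le e^{-t}\text{ whenever }|s-\omega|\le t\},\tag{2.1}$$

with $\sup\emptyset=0$. This function is 1-Lipschitz and is at most $\big|\log|f(i\omega)|\big|$. Hence $w_f(\omega)/(1+\omega^2)$ is integrable. Together with the Lipschitz property, this gives $w_f(\omega)=o(|\omega|)$.

**Lemma 2.1**

For each $C\ge1$ there is $\kappa>0$ such that the following holds for all large $h$. Let $f,g$ be vector-valued entire functions bounded by $Ce^{C|z|}$, with $|f||g|\le e^{-h}$ on $|z|\le h$. Then one of $|f|,|g|$ is at most $e^{-\kappa h}$ throughout $|z|\le\kappa h$.

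*Proof:*

Let $\kappa<1/2$. One of the functions is at most $e^{-h/2}$ on at least half of the circle $|z|=2\kappa h$. The logarithm of its norm is subharmonic, and the normalized Poisson kernel is at least $1/3$ on $|z|\le\kappa h$. That logarithm is therefore at most $\log C+2C\kappa h-h/12$ there. Take $(2C+1)\kappa<1/12$. ∎

Fix a formal series $F\in\mathbb C[[x_1,\ldots,x_q]]$ and $\tau\ge1$. Call a $q$-tuple $f$ of entire functions *$\tau$-admissible* if

$$|f(z)|\le\tau e^{\tau|z|}\quad(z\in\mathbb C),\qquad |f(-s)|\le\tau e^{-s}\quad(s\ge0).$$

Say that $f$ satisfies condition $\mathcal H(K,h)$ if

$$|F^{[K]}(f(-s))|\le e^{-Ks},\qquad h\le s\le Kh.$$

Let $J(F,\tau)$ be the set of polynomials $E$ for which there exist a positive integer $K$ and a number $h_0$ such that

$$|E(f(z))|\le e^{-h},\qquad|z|\le h,\tag{2.2}$$

whenever $h\ge h_0$ and $f$ is $\tau$-admissible and satisfies $\mathcal H(K,h)$. Thus $J(F,\tau)$ collects the polynomial relations that hold approximately whenever the relation $F=0$ does.

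Below, $\dim$ is Krull dimension and $\mathfrak m$ is the maximal ideal of $\mathbb C[[x]]$. For the commutative algebra, see Zariski and Samuel (1960, chapter VIII).

**Lemma 2.2**

The set $J=J(F,\tau)$ is a radical ideal. Each of its minimal primes $\mathfrak p$ satisfies

$$\dim\mathbb C[[x]]/(\mathfrak p,F)=\dim\mathbb C[x]/\mathfrak p.$$

*Proof:*

Let $c\ge1$ and $K'>cK$. Uniformly over admissible $f$,

$$(F^{[K']}-F^{[K]})(f(-s))=O(e^{-(K+1)s}).$$

Hence $\mathcal H(K',h)$ implies $\mathcal H(K,ch)$ for large $h$. For $E\in J$, every sufficiently large $K$ therefore gives, for large $h$, the stronger conclusion

$$|E(f(z))|\le e^{-ch},\qquad |z|\le ch.\tag{2.3}$$

A polynomial of degree $L$ evaluated at $f$ is $O(e^{\tau Lh})$ on $|z|\le h$. It follows from (2.3) that $J$ is an ideal and that it is radical.

We next show that, for an integer $\gamma$ depending only on $\tau$,

$$\deg E\le L,\quad E\in(J,F)+\mathfrak m^{\gamma(L+1)}\quad\Longrightarrow\quad E\in J.\tag{2.4}$$

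Put $\ell=\gamma(L+1)$. Truncating the formal coefficients gives, for each $K\ge\ell$,

$$E=E_1+uF^{[K]}+v.$$

Here $E_1\in J$ and the polynomial $u$ do not depend on $K$, and the polynomial $v$ has no terms of degree below $\ell$. Take $K$ and then $h$ large. By (2.3) and $\mathcal H(K,h)$, we have $|E(f)|\le Ce^{-2\ell h}$ on $[-3h,-2h]$. Also, $|E(f)|\le Ce^{4\tau Lh}$ on $|z|\le4h$.

In the disc $|z|<4h$ slit along this segment, the harmonic measure of the slit is at least an absolute constant $\beta>0$ at all points of $|z|\le h$. At these points,

$$|E(f)|\le C\exp\{(4\tau L-2\beta\ell)h\}.$$

Taking $\gamma\ge2\tau/\beta$ proves (2.4).

Let $\mathfrak p$ be a minimal prime of $J$ and put $d=\dim\mathbb C[x]/\mathfrak p$. Since $J$ is radical, there is a polynomial $g\notin\mathfrak p$ with $g\mathfrak p\subset J$. Now put $\ell=\gamma(L+\deg g+1)$. If $\deg E\le L$ and $E\in(\mathfrak p,F)+\mathfrak m^\ell$, then (2.4) gives $gE\in J$, and so $E\in\mathfrak p$.

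Thus the polynomials of degree at most $L$, taken modulo $\mathfrak p$, inject into $\mathbb C[[x]]/(\mathfrak p,F,\mathfrak m^\ell)$. The first vector space has dimension at least $\binom{L+d}{d}$. By the Hilbert–Samuel theorem, the second has dimension $O(L^{d'})$, where $d'=\dim\mathbb C[[x]]/(\mathfrak p,F)$. Hence $d'\ge d$. The reverse inequality holds because completion preserves dimension. ∎

**Lemma 2.3**

Let $f$ be $\tau$-admissible, with $F^{[K]}(f(-s))=O(e^{-(K+1)s})$ as $s\to\infty$ for every $K$. Then some minimal prime of $J(F,\tau)$ vanishes identically on $f$. In particular, if $\varphi_1,\ldots,\varphi_r$ are algebraically independent and $U(\mu)=0$ for a formal series $U$, then $U=0$.

*Proof:*

For each $K$, condition $\mathcal H(K,h)$ holds for all large $h$. Hence $J(F,\tau)$ vanishes on $f$. The polynomials vanishing on $f$ form a prime ideal, which must contain a minimal prime of $J(F,\tau)$.

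If $U(\mu)=0$, then $U^{[K]}(\mu)$ is supported in $[K+1,\infty)$, so we may take $f=\varphi$ and $F=U$. The resulting prime is zero. Lemma 2.2 gives $\dim\mathbb C[[x]]/(U)=r$, so $U=0$. ∎

## 3. IDENTIFICATION OF THE DISTRIBUTIONS UNDER GENERAL-POSITION ASSUMPTIONS

Let $a_j$ and $b_j$ be the endpoints of the support of $\mu_j$, and write $k\cdot a=\sum k_ja_j$ and $k\cdot b=\sum k_jb_j$.

**Assumption 1**

For each $j$, we have $1\le a_j<b_j\le M$ and $b_j>M/2$.

Any known positive lower bound can be made equal to 1 by a change of units. The last condition prevents a sum of two summands from being counted as one.

**Assumption 2**

For every nonzero polynomial $E=\sum e_kx^k\in\mathbb C[x_1,\ldots,x_r]$:

1. The function $E(\varphi)$ is nonzero, with $a(E(\varphi))=\min_{e_k\ne0}k\cdot a$ and $b(E(\varphi))=\max_{e_k\neq0}k\cdot b$.
2. If $E$ has no repeated factor, then $E(\varphi)$ has only finitely many multiple zeros.

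Part 1 says that convolutions do not cancel at the ends of their supports. It implies that the $\varphi_j$ are algebraically independent. Part 2 excludes, for example, a summand that is itself the sum of two independent, identically distributed pieces.

**Assumption 3**

If $v_1,\ldots,v_r$ are algebraic functions, holomorphic on a ball in $\{|x|<1\}$, and $\sum_jv_j\,\partial_jR=0$ there, then $v_1=\cdots=v_r=0$.

For $r=1$ this says only that $N$ is not identically zero. In general, it prevents $R$ from depending on $x$ through fewer than $r$ polynomials, in which case types could be merged.

**Lemma 3.1**

Suppose that assumptions 1 and 2 hold. If an entire function $\chi$ satisfies $P(\varphi,\chi)=0$ for a nonzero polynomial $P(x,y)$, then $\chi$ is a polynomial in $\varphi$.

*Proof:*

We may take $P$ irreducible. By algebraic independence, $P$ has positive degree in $y$ and generates the ideal of relations of $(\varphi,\chi)$.

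First suppose that $P$ is monic in $y$, so that $\chi\in\mathcal B$. Let $\Delta(x)$ be the product of the distinct irreducible factors of its discriminant, or 1 if there are none.

Let $z_0$ be any point other than the finitely many multiple zeros of $\Delta(\varphi)$. We claim that $\chi=g(\varphi)$ near $z_0$, for a root $g(x)$ of $P(x,\cdot)$ that is holomorphic near $\varphi(z_0)$. If $\Delta(\varphi(z_0))\neq0$, this is the implicit function theorem.

At a simple zero, $\Delta$ is a local coordinate. The complement of $\{\Delta=0\}$ in a small coordinate polydisc has cyclic fundamental group, generated by the image of a small circle about $z_0$. The root agreeing with $\chi$ returns to itself along that circle. It is thus single-valued and, being bounded, extends across $\{\Delta=0\}$. This proves the claim.

Fix $j$ and an integer $k\ge1$. Implicit differentiation gives $\partial_j^kg=Q_k(x,g)/P_y(x,g)^{2k}$ for a polynomial $Q_k$. By the claim,

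$$g_k=Q_k(\varphi,\chi)/P_y(\varphi,\chi)^{2k}$$

has finitely many poles. Suppose that $g_k\not\equiv0$. By (P2), $t^{-1}\log|g_k(tz)|$ converges in $L^1_{\rm loc}$ to a function equal to $\alpha\operatorname{Re}z$ on the left half-plane and $\beta\operatorname{Re}z$ on the right. Multiplying $g_k$ by a polynomial removes its poles without changing the limit. The limit is therefore subharmonic, so $\alpha\le\beta$.

Pass to a sequence $t\to\infty$ along which (P2) holds almost everywhere for the finitely many functions involved. Fix a point $z$ of convergence with $\operatorname{Re}z\ne0$. Every monomial of $x_j^i\partial_j^i\Delta$ occurs in $\Delta$. Part 1 of assumption 2 therefore gives, at $tz$,

$$|\varphi_j^i\,(\partial_j^i\Delta)(\varphi)|\le e^{o(t)}|\Delta(\varphi)|.$$

Fix $\delta>0$. For large $t$, Taylor's formula shows that $\Delta$ has no zero on the disc in the $x_j$ direction with centre $\varphi(tz)$ and radius $e^{-\delta t}|\varphi_j(tz)|$. On this disc the roots of $P$ are holomorphic and bounded by $Ce^{Ct|\operatorname{Re}z|}$, with $C$ independent of $k$. Cauchy's estimate gives

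$$|g_k(tz)|\le k!\,Ce^{Ct|\operatorname{Re}z|+k\delta t}|\varphi_j(tz)|^{-k}.$$

Use one such point in each half-plane and let $\delta\to0$. Then

$$-C-ka_j\le\alpha\le\beta\le C-kb_j,$$

which is impossible for large $k$. Hence, for large $k$, $P$ divides $Q_k$ and $\partial_j^kg=0$. This holds for each $j$, so $g$ is a polynomial and $\chi=g(\varphi)$.

For general $P$, with leading coefficient $c(x)$, the monic case applies to $c(\varphi)\chi$. Thus a nonzero $\chi$ equals $u(\varphi)/v(\varphi)$ for coprime polynomials $u,v$. Suppose that $v$ has an irreducible factor $v_1$. Since $a(v_1(\varphi))<b(v_1(\varphi))$, the function $v_1(\varphi)$ is not a polynomial times an exponential. It therefore has infinitely many zeros. These are zeros of $u(\varphi)$, so infinitely many are zeros of $u_1(\varphi)$ for one irreducible factor $u_1$ of $u$. This contradicts part 2 of assumption 2 for $u_1v_1$. ∎

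We will use a standard fact about finitely generated fields over $\mathbb C$. If an element is annihilated by every derivation that vanishes on a subfield, then it is algebraic over that subfield. After denominators are cleared, a derivation of the fraction field of $\mathbb C[x,y]/\mathfrak p$ lifts to a derivation of $\mathbb C[x,y]$ preserving $\mathfrak p$. The lift can be chosen to annihilate the same coordinates.

**Lemma 3.2**

Suppose that assumption 3 holds. Let $F$ be a formal series in $x=(x_1,\ldots,x_r)$ and finitely many further variables $y$. Let $\mathfrak p$ be a minimal prime of $J(F,\tau)$ with $\mathfrak p\cap\mathbb C[x]=0$.

1. Let $\partial$ be a derivation of $\mathbb C[x,y]$ preserving $\mathfrak p$, and let $v\in\mathbb C[x,y]^r$. If $\nabla R(x)\cdot v\in(F,\partial F)$, then every $v_j$ belongs to $\mathfrak p$.
2. If $F=R(x)-\tilde R(y)$ for a series $\tilde R$, then, modulo $\mathfrak p$, each $x_j$ is algebraic over the field generated by $y$.

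*Proof:*

Put $d=\dim\mathbb C[x,y]/\mathfrak p$ and $\hat{\mathfrak p}=\mathfrak p\,\mathbb C[[x,y]]$. By lemma 2.2, there is a prime $\mathfrak q\supset(\hat{\mathfrak p},F)$ whose quotient has dimension $d$. It is minimal over $\hat{\mathfrak p}$, so $gF^k\in\hat{\mathfrak p}$ for some $g\notin\mathfrak q$ and $k\ge1$. Applying $\partial$ a total of $k$ times gives $k!\,g(\partial F)^k\in\mathfrak q$. Hence $\partial F\in\mathfrak q$, and so $\nabla R\cdot v\in\mathfrak q$.

Let $V$ be the variety of $\mathfrak p$. The series $\nabla R\cdot v$ converges, and completion preserves dimension. The analytic germ $V\cap\{\nabla R\cdot v=0\}$ at the origin therefore has dimension $d$. Thus $\nabla R\cdot v$ vanishes on a nonempty Euclidean open subset of the smooth part of $V$. Such a subset is Zariski dense in $V$.

Suppose that some $v_j\notin\mathfrak p$. Since $\mathfrak p\cap\mathbb C[x]=0$, this subset contains a point at which $v_j\ne0$ and the projection to $x$ is a submersion. Fixing $d-r$ suitable coordinates of $y$ gives a local algebraic section $y(x)$ through that point. The functions $v_i(x,y(x))$ then contradict assumption 3. This proves part 1.

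For part 2, every such derivation with $\partial y=0$ has $\partial F=\nabla R\cdot\partial x$. By part 1, it annihilates $x$ modulo $\mathfrak p$. ∎

In the following theorem, the competing model need not satisfy assumptions 2 and 3.

**Theorem 3.1**

Suppose that $(R,\mu)$ satisfies assumptions 1–3. Let $(\tilde R,\tilde\mu)$ be a model with $\tilde r$ types, all compactly supported in $(0,\infty)$, that gives the same distribution $G$.

1. We have $\tilde r\ge r$.
2. If $\tilde r=r$, each $\tilde\mu_j$ is a convolution polynomial in $\mu_1,\ldots,\mu_r$.
3. If $\tilde r=r$ and the $\tilde\mu_j$ are supported in $[1,M]$, there is an invertible real matrix $B$, with rows summing to one, such that

$$\tilde\mu=B\mu,\qquad\tilde R(Bx)=R(x).\tag{3.1}$$

*Proof:*

For large $c$ and $\tau$, the tuple $f(z)=(\varphi(cz),\tilde\varphi(cz))$ is $\tau$-admissible. Apply lemma 2.3 with $F=R(x)-\tilde R(y)$. The resulting prime $\mathfrak p$ vanishes on $f$, so $\mathfrak p\cap\mathbb C[x]=0$. Part 2 of lemma 3.2 gives

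$$r\le\dim\mathbb C[x,y]/\mathfrak p\le\tilde r.$$

If $\tilde r=r$, each $y_j$ is algebraic over $\mathbb C(x)$ modulo $\mathfrak p$. Lemma 3.1 shows that $\tilde\varphi_j$ is a polynomial in $\varphi$.

If $\tilde\mu_j$ is supported in $[1,M]$, assumption 1 and part 1 of assumption 2 exclude a constant term and all terms of degree at least two. Hence $\tilde\mu=B\mu$. The matrix is real by linear independence of the $\mu_j$, and its row sums are one by comparison of total masses.

The series $\tilde R(Bx)-R(x)$ vanishes at $\mu$, so it is zero by lemma 2.3. A nonzero null vector of $B$ would now contradict assumption 3. ∎

The matrix $B$ cannot be omitted in general. If $B$ is stochastic, then $(\tilde R,B\mu)$ and $(\tilde R\circ B,\mu)$ always give the same total. Suppose, however, that in both models each type charges a set that is null for the other types. Evaluating (3.1) on these sets shows that $B$ and $B^{-1}$ are nonnegative, so $B$ is a permutation matrix. Section 4.3 gives another condition with the same effect.

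The next result shows that assumptions 2 and 3 are typical.

**Theorem 3.2**

1. Let $\nu_1,\ldots,\nu_r$ be atomless distributions on $[1,M]$. Let $e_{j1},e_{j2},\ldots$ be bounded real functions of $\nu_j$-mean zero which, together with the constants, span a dense subspace of $L^2(\nu_j)$. Let the $\xi_{ji}$ be independent random variables with Lebesgue densities and $\sum_i|\xi_{ji}|\sup|e_{ji}|\le1/2$. Then the distributions
$$d\mu_j=\Big(1+\sum_i\xi_{ji}e_{ji}\Big)d\nu_j$$
satisfy assumption 2 almost surely.
2. Let $\zeta_k$, $k\in\{0,1,\ldots\}^r$, be independent positive random variables with Lebesgue densities and finite sum. Then the event distribution $\Pr(N=k)=\zeta_k/\sum_l\zeta_l$ satisfies assumption 3 almost surely.

*Proof:*

Write $\xi^{(l)}=(\xi_{ji})_{j\le r,\,i\le l}$. The measures $\mu_j$ and $\nu_j$ have the same support.

*Endpoints.* Fix $\delta>0$ and a finite set $\Lambda$ of multi-indices with a common value $k\cdot b=t$. Choose $c_j\in\operatorname{supp}\nu_j$ near $b_j$ so that the numbers $k\cdot c$, $k\in\Lambda$, are distinct and exceed $t-\delta$. This is possible because $\nu_j$ is atomless. Choose continuous functions $g_k$ supported in $(t-\delta,\infty)$ with $g_k(k'\cdot c)=I_{\{k=k'\}}$.

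The determinant of $(\int g_k\,d\mu^{*k'})_{k,k'\in\Lambda}$ equals one when each $\mu_j$ is replaced by the point mass at $c_j$. It is therefore nonzero when $\mu_j$ is replaced by $\nu_j$ conditioned on a small neighbourhood of $c_j$. Starting from any realization, these measures can be approximated in total variation by changing finitely many $\xi_{ji}$ to suitable real numbers.

Thus, for every realization, there is $l$ for which the determinant is a nonzero polynomial in $\xi^{(l)}$ when the other coefficients are held fixed. For each $l$, conditioning on those other coefficients shows that, with probability one, this polynomial is either identically zero or nonzero at $\xi^{(l)}$. Hence the measures $\mu^{*k}$, $k\in\Lambda$, are almost surely linearly independent on $(t-\delta,\infty)$.

Taking all $\Lambda$ and all rational $\delta$ gives the assertion about right endpoints. Left endpoints are treated in the same way.

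*Multiple zeros.* Fix $L$, and let $p$ exceed the real dimension of the space of complex polynomials of degree at most $L$. Suppose that $E$ has degree at most $L$ and no repeated factor, and that $E(\varphi)$ has infinitely many multiple zeros. After conjugating $E$ if necessary, there are $p$ distinct ones, $z_1,\ldots,z_p$, which are either all real and nonzero or all in the open upper half-plane. Put $(\mathbb K,d)=(\mathbb R,1)$ or $(\mathbb C,2)$, respectively.

Since $E$ has no repeated factor, the set

$$Z_E=\{(x,v)\in\mathbb K^{2r}:E(x)=0,\ \nabla E(x)\cdot v=0\}$$

has real codimension at least $2d$. The semialgebraic set $Z=\bigcup_EZ_E^p$, with the union over all such $E$, has codimension greater than $2dp-p\ge dp$.

Hold all coefficients other than $\xi^{(l)}$ fixed, and consider

$$(\xi^{(l)},z_1,\ldots,z_p)\mapsto(\varphi(z_i),\varphi'(z_i))_{i\le p}.$$

This map is affine in $\xi^{(l)}$. Let $O_l$ be the open, nonrandom set of tuples $(z_i)$ at which its linear part is onto.

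Every tuple under consideration belongs to some $O_l$. Otherwise, a nontrivial linear combination of the functions $e^{zt}$ and $te^{zt}$, with $z\in\{z_i,\bar z_i:i\le p\}$, would be orthogonal to all the $e_{ji}$ for some $j$. It would be constant on the infinite compact set $\operatorname{supp}\nu_j$, and hence everywhere, which is impossible.

On $\mathbb R^{rl}\times O_l$ the map is a submersion. The preimage of $Z$ is thus a finite union of manifolds of dimension less than $rl$, and its projection to $\mathbb R^{rl}$ is null. A union over $l$ and $L$ completes part 1.

*The event distribution.* Put $T(x)=\sum\zeta_kx^k$. If assumption 3 fails, then $x_1,\ldots,x_r,\partial_1T,\ldots,\partial_rT$ are algebraically dependent. Some finite family of monomials in these series is then linearly dependent. Any such family is independent when $T=\sum_je^{x_j}$. Hence some minor of its matrix of Taylor coefficients is a nonzero polynomial in finitely many $\zeta_k$, and is almost surely nonzero. There are only countably many families. ∎

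*Remark 3.1.*

Assumption 3 can be checked directly in two useful cases.

First, let $R=\sum_c\pi_c\exp\{\sum_j\lambda_{cj}(x_j-1)\}$ be a finite Poisson mixture with positive weights and distinct intensity vectors spanning $\mathbb R^r$. The assumption holds because distinct exponentials are linearly independent over the algebraic functions.

Second, let $R=\prod R_j(x_j)$ with each $R_j'/R_j$ transcendental, as for zero-inflated Poisson or Neyman type A counts. If $v_j\not\equiv0$ in a relation, fixing the other variables would make $R_j'/R_j$ algebraic. So the assumption holds here too.

For assumption 2 we have given an almost-sure statement, and no verification for named parametric families.

*Remark 3.2.*

Neither assumption can simply be dropped. Independent Poisson counts give a compound Poisson total with one type. An integer-valued total is always a random sum of summands equal to 1.

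Independent negative binomial counts, for which $R$ is proportional to $\prod(1-q_jx_j)^{-\alpha_j}$, violate assumption 3 when $r\ge2$. Theorem 3.1 nevertheless holds if the $\alpha_j$ are linearly independent over $\mathbb Q$. Indeed, the dimension argument of lemma 3.2 shows that $R(x)-\tilde R(y)$ vanishes on an open subset of $V$. If part 2 of that lemma failed, or if $B$ were singular, $R$ would be constant on an arc of a nonconstant algebraic curve. On that curve $\sum\alpha_j\,d\log(1-q_jx_j)=0$. The residue at a pole of some $x_j$ would give a nontrivial integer relation among the $\alpha_j$. We do not claim the rates of section 4 for these counts.

## 4. NONPARAMETRIC ESTIMATION OF THE EVENT AND COMPOUNDING DISTRIBUTIONS

### 4.1 *General approach*

We fit a model to the empirical distribution of the totals in the Kolmogorov distance $\|\cdot\|$. The main task is to show that an error of size $\varepsilon$ in $G$ causes errors of the same order in the model.

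To remove the ambiguity (3.1), fix real points $z_1=0,z_2,\ldots,z_r$ for which the vectors $\varphi(z_i)$ are linearly independent. These points enter the analysis only.

**Lemma 4.1**

Suppose that $(R,\mu)$ satisfies assumptions 1–3. Let $(R_n,\mu_n)$ be any models with $r$ types on $[1,M]$, with vectors of transforms $\varphi_n$. Suppose that their totals have distributions $G_n$ with $\|G_n-G\|\le\varepsilon_n$, where $0<\varepsilon_n\to0$.

For large $n$ there is a unique matrix $A_n$ with $A_n\varphi_n(z_i)=\varphi(z_i)$ for all $i$. Its rows sum to one, $A_n$ and $A_n^{-1}$ are bounded, and $A_n\mu_n\to\mu$ weakly. Moreover,

$$\sup_{|z|\le\rho}|A_n\varphi_n(z)-\varphi(z)|=O(\varepsilon_n)\quad\text{for every }\rho>0,$$

and each Taylor coefficient of $R_n(A_n^{-1}x)-R(x)$ is $O(\varepsilon_n)$.

*Proof:*

*Step 1: normalization.* Since $\sum_jN_j\le S$, the event distributions are tight. Every subsequence of the models therefore has a weakly convergent subsequence. Its limit represents $G$, and so has the form (3.1). Along that subsequence $A_n\to B^{-1}$. This proves the assertions preceding the rates, the row sums following from $z_1=0$.

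Replace $\varphi_n$ by $A_n\varphi_n$ and $R_n$ by $R_n\circ A_n^{-1}$. Put

$$\chi_n=\varphi_n-\varphi,\qquad U_n=R_n-R.$$

The components of $\varphi_n$ are now transforms of signed measures on $[1,M]$ of uniformly bounded variation. We have $\chi_n\to0$ locally uniformly and $\chi_n(z_i)=0$. On a fixed polydisc $|x|<2\delta<1$, the $R_n$ are uniformly bounded and $U_n\to0$ locally uniformly.

Choose $s_0\ge1$ so that $|\varphi|,|\varphi_n|\le\delta$ on $\Pi=\{\operatorname{Re}z\le-s_0\}$. Integration by parts gives

$$|R_n(\varphi_n)-R(\varphi)|\le\varepsilon_n|z|\quad\text{on }\Pi.\tag{4.1}$$

Fix $\tau\ge M+2$ so that $(\varphi,\varphi_n)(i\omega+\cdot)$ is $\tau$-admissible for all real $\omega$ and all large $n$.

*Step 2: two polynomial relations.* Let $F_1=R(x)-R(y)$ and $F_2=\nabla R(x)\cdot y$. We claim that there are polynomials $D_1,D_2$, with $D_1(x,x)\not\equiv0$ and $D_2\not\equiv0$, such that for every $j$

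$$D_1(x,y)(y_j-x_j)\in J(F_1,\tau),\qquad D_2(x)y_j\in J(F_2,\tau).\tag{4.2}$$

Let $\mathfrak d$ be the ideal of the diagonal $y=x$. A minimal prime of $J(F_1,\tau)$ contained in $\mathfrak d$ meets $\mathbb C[x]$ trivially. By part 2 of lemma 3.2 its variety has dimension $r$, so it equals $\mathfrak d$. From every other minimal prime choose an element outside $\mathfrak d$, and let $D_1$ be their product.

By part 1 of lemma 3.2 with $\partial=0$, each minimal prime of $J(F_2,\tau)$ contains either all the $y_j$ or a nonzero polynomial in $x$. Let $D_2$ be the product of one such polynomial from each prime of the latter kind. Both ideals are radical, so (4.2) follows.

Fix $K\ge2$ large enough to give (2.2) for all the polynomials in (4.2). Let $\eta_n$ be $\varepsilon_n$ plus the largest modulus of a coefficient of $U_n^{[K]}$. Then $\eta_n\to0$. Put

$$\ell_n=\log(1/\eta_n),\qquad T_n=(U_n-U_n^{[K]})(\varphi_n).$$

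By (4.1), on $\Pi$,

$$|R(\varphi_n)-R(\varphi)+T_n|\le C\eta_n|z|,\qquad|T_n|\le Ce^{(K+1)\operatorname{Re}z}.\tag{4.3}$$

Let $\kappa$ be a constant from lemma 2.1 that serves for the factors in (4.2), evaluated at any $\tau$-admissible tuple.

*Step 3: a preliminary bound.* Fix $\Lambda>0$ and put $h=\ell_n/(2K^2)$. For $s\le Kh$ we have $e^{-Ks}\ge\eta_n^{1/2}$. By (4.3), for large $n$, the tuple $(\varphi,\varphi_n)(i\omega+\cdot)$ satisfies $\mathcal H(K,h)$ for $F_1$ whenever $|\omega|\le\Lambda\ell_n$.

By (4.2) and lemma 2.1, each such $\omega$ has at least one of two properties:

(i) $|\chi_n|\le e^{-\kappa h}$ on $|z-i\omega|\le\kappa h$;

(ii) $|D_1(\varphi,\varphi_n)|\le e^{-\kappa h}$ on that disc.

Each property defines a closed set of $\omega$. If both hold, then $|D_1(\varphi,\varphi)|\le Ce^{-\kappa h}$ on the vertical diameter of the disc, so $w_{D_1(\varphi,\varphi)}(\omega)\ge\kappa h/2$. This is impossible for large $n$, because the function (2.1) is $o(|\omega|)$. Also, (ii) fails at $\omega=0$, since $D_1(\varphi,\varphi_n)\to D_1(\varphi,\varphi)\not\equiv0$. By connectedness, (i) holds on the whole interval.

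Put $w=w_{D_2(\varphi)}$ and $c=\kappa/(2K^2)$. Letting $\Lambda=\Lambda_n\to\infty$ sufficiently slowly, we obtain

$$|\chi_n(z)|\le\eta_n^c\quad\text{if }|z-i\omega|\le c\ell_n,\ |\omega|\le\Lambda_n\ell_n;\qquad\sup_{|\omega|\le\Lambda_n\ell_n}w(\omega)=o(\ell_n).\tag{4.4}$$

*Step 4: the transforms have error $O(\eta_n)$.* Choose $\sigma\in(0,1)$ with $M+\sigma<2\min_jb_j$. Put

$$\beta_1=\frac2\pi\arctan\frac{\kappa}{4K},\qquad\Gamma=\frac{4(K^2+1)}{\beta_1\kappa}.$$

Let $m$ be given by (P4) with $W=\Gamma w$. By (P1), $|m(z)|\le1$ and $|zm(z)|\le1$ for $\operatorname{Re}z\le0$. Define

$$m_n(z)=m(z)\left(\frac{e^{\alpha_nz}-1}{\alpha_nz}\right)^{\lceil\ell_n\rceil},\qquad\alpha_n=\frac{2e}{\Lambda_n\ell_n}.$$

The second factor is the transform of a probability measure on an interval $[0,o(1)]$. Its modulus at $i\omega$ is at most $\eta_n$ when $|\omega|\ge\Lambda_n\ell_n$. We claim that

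$$Q_n:=\sup_\omega|m_n(i\omega)\chi_n(i\omega)|=O(\eta_n).\tag{4.5}$$

Suppose instead that $Q_n/\eta_n\to\infty$ along a subsequence. The supremum is then attained at a point with $|\omega_n|\le\Lambda_n\ell_n$. Put $y_n=m_n\chi_n/Q_n$. By (P1), the tuple $(\varphi,y_n)(i\omega_n+\cdot)$ is $\tau$-admissible, and $|y_n(i\omega_n)|=1$.

By (4.3), $|m_nT_n|\le CQ_n$ on the boundary of $\Pi$. Hence (P3) gives $|m_nT_n|\le CQ_ne^{(K+1)\operatorname{Re}z}$ on $\Pi$. Multiply (4.3) by $m_n/Q_n$ and expand $R(\varphi_n)$ about $\varphi$. This yields

$$|F_2^{[K]}(\varphi,y_n)|\le C\frac{\eta_n}{Q_n}|zm(z)|+C|\chi_n(z)|+Ce^{(K+1)\operatorname{Re}z}\quad\text{on }\Pi.\tag{4.6}$$

After passing to a subsequence, there are two cases.

If $w(\omega_n)$ is bounded, choose $h_n\to\infty$ with $h_n=o(\ell_n)$ and $h_n=o(\log(Q_n/\eta_n))$.

If $w(\omega_n)\to\infty$, put $h_n=2w(\omega_n)/\kappa$, which is $o(\ell_n)$ by (4.4). On the segment of the imaginary axis within $w(\omega_n)/2$ of $i\omega_n$, we have $|zm(z)|\le e^{-\Gamma w(\omega_n)/2}$. Seen from $i\omega_n-s$ with $0<s\le Kh_n$, this segment has harmonic measure at least $\beta_1$ in the left half-plane. Thus $|zm(z)|\le e^{-(K^2+1)h_n}$ at those points.

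In either case, using (4.4), each term on the right of (4.6) is $o(e^{-Ks})$ at $z=i\omega_n-s$, uniformly for $h_n\le s\le Kh_n$. Hence $\mathcal H(K,h_n)$ holds for $F_2$. By (4.2) and lemma 2.1, one of $|y_n|$ and $|D_2(\varphi)|$ is at most $e^{-\kappa h_n}$ on $|z-i\omega_n|\le\kappa h_n$. It cannot be $|y_n|$. Therefore $w(\omega_n)\ge\kappa h_n$, which is false in both cases. This proves (4.5).

Since $m_n\to m$ locally uniformly, (P1) and the maximum principle on circles avoiding the zeros of $m$ show that $\chi_n/\eta_n$ is locally bounded.

*Step 5: every coefficient of $U_n$ is $O(\eta_n)$.* Write

$$U_n(\varphi)=\{R_n(\varphi_n)-R(\varphi)\}-\{R_n(\varphi_n)-R_n(\varphi)\}.\tag{4.7}$$

By (4.1) and (4.5), $m_nU_n(\varphi)/\eta_n$ is uniformly bounded on $\Pi$.

For a positive integer $T$, let $I_T$ be the ideal of formal series $U$ with $U(\mu)=0$ on $[0,T)$. These ideals decrease and have finite codimension. By lemma 2.3 their intersection is zero. Chevalley's lemma (Zariski and Samuel, 1960, chapter VIII) states that every power of $\mathfrak m$ then contains some $I_T$. It therefore suffices to bound $U_n/\eta_n$ modulo each $I_T$.

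Suppose that its norm $t_n$ in this finite-dimensional quotient tends to infinity along a subsequence. We may assume that $U_n/(\eta_nt_n)$ converges modulo $I_T$ to a polynomial $P\notin I_T$.

The functions $m_nU_n(\varphi)/(\eta_nt_n)$ tend to zero uniformly on $\Pi$, so the corresponding measures tend to zero as Schwartz distributions. On $(-\infty,T+a(m))$, these measures involve only the restriction of $U_n(\mu)$ to $[0,T)$. They converge there to the measure with transform $mP(\varphi)$. Hence $a(mP(\varphi))\ge T+a(m)$. By (P2), $a(P(\varphi))\ge T$, so $P\in I_T$, a contradiction.

*Step 6: $\eta_n=O(\varepsilon_n)$.* Suppose that $\varepsilon_n/\eta_n\to0$ along a subsequence. By steps 4 and 5, we may assume that $\chi_n/\eta_n\to\chi$ locally uniformly and $U_n/\eta_n\to U$ coefficientwise. The definition of $\eta_n$ gives $U\ne0$. By (4.5) and (P1), each $m\chi_j$ belongs to $\mathcal B$, with support interval in $[1,M+\sigma]$ if it is nonzero.

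By (4.7), $m_nU_n(\varphi)/\eta_n\to-\nabla R(\varphi)\cdot m\chi$ on $\Pi$. For each $k$, apply (P3) to the uniformly bounded functions $m_n(U_n-U_n^{[k]})(\varphi)/\eta_n$. In the limit,

$$\nabla R(\varphi)\cdot m\chi+m\,U^{[k]}(\varphi)=O(e^{(k+1)\operatorname{Re}z})\quad\text{on }\Pi.\tag{4.8}$$

Lemma 2.3 therefore applies, with a larger $\tau$ if necessary, to

$$F(x,y,u)=\nabla R(x)\cdot y+uU(x),\qquad f=(\varphi,\ e^zm\chi,\ e^zm).$$

The resulting prime $\mathfrak p$ satisfies $\mathfrak p\cap\mathbb C[x]=0$ and $u\notin\mathfrak p$. For a derivation preserving $\mathfrak p$ with $\partial x=0$,

$$u\,\partial F-F\,\partial u=\nabla R\cdot(u\,\partial y-y\,\partial u).$$

By lemma 3.2, every such derivation annihilates $y_j/u$ modulo $\mathfrak p$. Hence $y_j/u$ is algebraic over $\mathbb C(x)$. Evaluating at $f$ and using lemma 3.1 shows that $\chi_j$ is a polynomial in $\varphi$.

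If $\chi_j\ne0$, then (P2) gives

$$a(\chi_j)\ge1-\sigma>0,\qquad b(\chi_j)\le M+\sigma<2\min_ib_i.$$

By assumption 2, the polynomial is a linear form. Since $\chi(z_i)=0$ for all $i$, it follows that $\chi=0$. Now (4.8) and (P2) show that $U^{[k]}(\mu)$ vanishes on $[0,k)$ for every $k$. Thus $U(\mu)=0$, and lemma 2.3 gives $U=0$, a contradiction.

Steps 4–6 give the stated rates. ∎

### 4.2 *Estimation under dependent counts*

Let $\hat G_n$ be the empirical distribution of $Y_1,\ldots,Y_n$. For $q\ge1$, let $d_n(q)$ be the infimum of $\|\tilde R(\tilde\mu)-\hat G_n\|$ over all models with $q$ types on $[1,M]$. Define

$$\hat r=\min\{q:d_n(q)\le n^{-1/3}\},$$

taking $\hat r=1$ if the set is empty. Let $(\hat R,\hat\mu)$ be any model with $\hat r$ types on $[1,M]$ whose distance from $\hat G_n$ is at most $d_n(\hat r)+1/n$. Write $\hat\varphi$ for its transforms.

The construction uses only the data and $M$. If the choice is not measurable, probabilities below are outer probabilities.

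**Theorem 4.1**

Suppose that assumptions 1–3 hold. Almost surely, $\hat r=r$ for all large $n$. For these $n$ there are real matrices $A_n$, with rows summing to one, such that:

1. Almost surely, $A_n$ and $A_n^{-1}$ are bounded and $A_n\hat\mu\to\mu$ weakly.
2. For every $\rho>0$,
$$\sup_{|z|\le\rho}|A_n\hat\varphi(z)-\varphi(z)|=O_P(n^{-1/2}).$$
In particular, every moment of $A_n\hat\mu$ has error $O_P(n^{-1/2})$.
3. For every $k$, the coefficient of $x^k$ in $\hat R(A_n^{-1}x)$ equals $\Pr(N=k)+O_P(n^{-1/2})$.

*Proof:*

The totals of models on $[1,M]$ with fewer than $r$ types stay a positive distance from $G$. Otherwise, the compactness argument in step 1 of lemma 4.1 would contradict part 1 of theorem 3.1.

We also have $d_n(r)\le\|\hat G_n-G\|$ and

$$\Pr(\|\hat G_n-G\|>t)\le2e^{-2nt^2}$$

(Massart, 1990). The Borel–Cantelli lemma gives $\hat r=r$ eventually. The fitted total is then within

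$$\varepsilon_n=2\|\hat G_n-G\|+1/n$$

of $G$. This tends to zero almost surely and is $O_P(n^{-1/2})$. Lemma 4.1 gives part 1.

That lemma applies to every sequence of models, and its matrix depends only on the fitted and true models. Hence, for fixed $\rho$ and $k$, there are $C$ and $\varepsilon_0>0$ such that every $r$-type model on $[1,M]$ within $\varepsilon\le\varepsilon_0$ of $G$ has both errors at most $C\varepsilon$. Otherwise, a sequence of counterexamples would violate the lemma. Parts 2 and 3 follow, with Cauchy's estimate giving the assertion about moments. ∎

When $r=1$, the matrix $A_n$ equals 1, and the theorem allows every event distribution other than the point mass at zero.

### 4.3 *Estimation under independent counts*

If $N_1,\ldots,N_r$ are independent, then $S$ is a sum of independent random sums. Define $\hat r$ and $(\hat R,\hat\mu)$ as in section 4.2, using only models with independent counts. The linear ambiguity can now be removed by the argument familiar from the Darmois–Skitovich theorem (see Kagan *et al.*, 1973).

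**Theorem 4.2**

Suppose that assumptions 1–3 hold, that the $N_j$ are independent, that none is Poisson, and that $\Pr(S=0)>0$. Among models with $r$ types on $[1,M]$ and independent counts, $G$ determines the distributions of all the $N_j$ and $X_{j1}$, up to a common relabelling. The conclusions of theorem 4.1 hold for the restricted estimator with permutation matrices $A_n$.

*Proof:*

The proof of theorem 4.1 applies to the restricted class. It suffices to show that the matrices $A=A_n$ of lemma 4.1 are within $O(\varepsilon_n)$ of permutation matrices when each $R_n$ is a product of univariate generating functions.

Near zero, write $\log R(x)=\sum_j\psi_j(x_j)$. No $\psi_j''$ vanishes identically, because no count is Poisson or identically zero. At most one is constant: if $\psi_1''$ and $\psi_2''$ were constant, then $(\psi_2',-\psi_1',0,\ldots,0)$ would violate assumption 3. The functions $\psi_j''(x_j)$ are therefore linearly independent.

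By lemma 4.1,

$$\log R_n(x)=\sum_j\psi_j((Ax)_j)+O(\varepsilon_n)$$

coefficientwise. Mixed derivatives of the left side vanish. Differentiate in $x_i$ and $x_l$, where $i\ne l$, and substitute $u=Ax$. Coefficientwise,

$$\sum_jA_{ji}A_{jl}\,\psi_j''(u_j)=O(\varepsilon_n).$$

Finitely many coefficients already witness the linear independence. Hence $A_{ji}A_{jl}=O(\varepsilon_n)$ for every $j$ and all $i\ne l$.

Each row of $A$ sums to one, so it lies within $O(\varepsilon_n)$ of a coordinate vector. These vectors are distinct for large $n$, because $A^{-1}$ is bounded. This proves the claim about the estimator. Applying it to a constant sequence of models representing $G$ gives uniqueness. ∎

*Remark 4.1.*

The rates in theorems 4.1 and 4.2 hold at each fixed model satisfying the assumptions, with constants that depend on the model and are not explicit. They concern individual event probabilities, moments, and transforms on compact sets. For the compounding distributions as measures, we have proved weak consistency. We have not obtained a limiting distribution or an efficient algorithm for the minimization.

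## REFERENCES

R. S. AMBAGASPITIYA (1998), *On the distribution of a sum of correlated aggregate claims*, "Insurance: Mathematics and Economics", 23, pp. 15-19.

A. ANDREOTTI (1963), *Théorèmes de dépendance algébrique sur les espaces complexes pseudo-concaves*, "Bulletin de la Société Mathématique de France", 91, pp. 1-38.

H. S. BAKOUCH, T. A. SEVERINI (2009), *Nonparametric estimation in random sum models*, "Statistica", 69, n. 1.

D. BELOMESTNY, E. MOROZOVA, V. PANOV (2024), *Decompounding under general mixing distributions*, arXiv:2405.05419.

A. BEURLING, P. MALLIAVIN (1962), *On Fourier transforms of measures with compact support*, "Acta Mathematica", 107, pp. 291-309.

C. BLIER-WONG (2026), *Severity estimation in dependent collective risk models*, arXiv:2607.08719.

M. BØGSTED, S. M. PITTS (2010), *Decompounding random sums: a nonparametric approach*, "Annals of the Institute of Statistical Mathematics", 62, pp. 855-872.

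J.-B. BOST (2001), *Algebraic leaves of algebraic foliations over number fields*, "Publications Mathématiques de l'IHÉS", 93, pp. 161-221.

J. BOURGAIN, S. DYATLOV (2018), *Spectral gaps without the pressure condition*, "Annals of Mathematics", 187, pp. 825-867.

B. BUCHMANN, R. GRÜBEL (2003), *Decompounding: an estimation problem for Poisson random sums*, "Annals of Statistics", 31, pp. 1054-1074.

A. DE, P. M. LONG, R. A. SERVEDIO (2018), *Learning sums of independent random variables with sparse collective support*, arXiv:1807.07013.

L. HÖRMANDER (1983), *The analysis of linear partial differential operators II*, Springer: Berlin.

A. M. KAGAN, YU. V. LINNIK, C. R. RAO (1973), *Characterization problems in mathematical statistics*, Wiley: New York.

W. KLONECKI (1970), *Mixtures and characteristic functions*, "Proceedings of the National Academy of Sciences of the USA", 65, pp. 831-836.

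P. MASSART (1990), *The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality*, "Annals of Probability", 18, pp. 1269-1283.

R. A. VANDERMEULEN, C. D. SCOTT (2019), *An operator theoretic approach to nonparametric mixture models*, "Annals of Statistics", 47, pp. 2704-2733.

O. ZARISKI, P. SAMUEL (1960), *Commutative algebra*, vol. II, Van Nostrand: Princeton.

## SUMMARY

*Nonparametric separation of bounded summands in generic multitype random sum models*

We observe independent copies of a scalar total formed from an unknown number of types of summands, with unknown distributions and an unknown joint distribution of counts. The summands lie in a known interval $[1,M]$, and each type is non-degenerate and can exceed $M/2$. We impose a general-position condition on the summands and a nondegeneracy condition on the counts. These hold almost surely for randomly perturbed atomless summand distributions and random count distributions of full support. Under these conditions, the total determines the minimal number of types, and determines all the distributions up to a linear recombination of the types. A minimum distance estimator recovers that number and, up to the recombination, estimates each count probability and each moment of the summands at the rate $n^{-1/2}$. If the counts are known to be independent, none is Poisson and a zero total has positive probability, the recombination reduces to a relabelling.
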